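# High-Order Barrier Functions: A Waterbed Law for Performance-Critical Braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated high-order control barrier function leaves the nominal input untouched in a performance-critical region, so all braking must take place in a boundary layer. We ask what this costs. Let a coasting trajectory enter a layer of unit width at speed $V$, and let $P(V)$ be the peak effort that the minimum-norm filter of order $r\ge2$ uses to stop it. A multiple of $V^r$ would suffice. We prove that
$$\int_0^\infty \big(V/P(V)\big)^{1/(r-1)}\,dV\le C_r$$
for every truncation and all linear gains, and also for all nonlinear gains when $r=2$. In these cases, the best tuning for a speed range of ratio $R$ loses a factor of exact order $(\ln R)^{r-1}$. For $r\ge4$, nonlinear gains can make the loss independent of $R$, but no design has bounded loss at all high speeds. Indeed, for nondecreasing $\omega$, the growth $P(V)=O(V^r\omega(V)^{r-1})$ is attainable if and only if $\int^\infty dV/(V\omega(V))<\infty$. Finally, we give a locally Lipschitz performance-critical filter of a different form that stops coasting entries with nearly minimal effort at all speeds above any chosen positive threshold.

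## I. Introduction

A safety filter should interfere with the nominal controller rarely, and with moderate force when it does. Control barrier functions [2] enforce safety through a pointwise quadratic program, and high-order control barrier functions (HOCBFs) [3], [4] extend this method to constraints of relative degree $r\ge2$. Tan, Shaw Cortez and Dimarogonas [1] allowed extended class $\mathcal K$ gains and composed the constraint with a truncating function. The truncation removes interior singular points and creates a *performance-critical region*, in which the nominal input is applied at every velocity. A trajectory can therefore leave that region arbitrarily fast. The effort needed to stop it is not studied in [1].

Several works address the size of barrier-based inputs. Barriers adapted to a prescribed input bound are constructed in [5], [6]. Singular points can produce unbounded inputs, as shown in [7], which also raises the question of how the input depends on the tuning of its rectified barriers. The control authority needed to keep a given set invariant is quantified in [8], and the amplification of high-frequency noise by HOCBFs is discussed in [9]. To our knowledge, no earlier result bounds the excess braking effort of an HOCBF filter from below uniformly over its tuning.

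Here we prove such a bound. Like Bode's sensitivity integral [10], it prevents good behavior throughout a wide band, with speed in the role of frequency. For coasting entries, the contributions are the following.

1. The minimum-norm filter satisfies an integral inequality over all entry speeds. Its constant depends only on $r$ if the gains are linear or if $r=2$. For arbitrary gains and order, the integral over high speeds is bounded independently of the truncation (Theorem 1).
2. The inequality is sharp in order (Theorem 2), and it characterizes the attainable growth rates of the effort (Corollary 1). For $r\ge4$ its constant cannot be made uniform over nonlinear gains (Proposition 2).
3. The loss is not caused by the performance-critical requirement itself, since another filter avoids it (Theorem 3).

Whether the constant is uniform over nonlinear gains when $r=3$ is left open.

*Notation:* We write $D=d/dt$ and $y_+=\max\{y,0\}$. The symbol $\preceq$ denotes componentwise inequality, and $|S|$ denotes cardinality or Lebesgue measure. Positive constants $c,C$ may change from line to line. Two-sided bounds up to such constants are written $\asymp$.

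## II. Performance-critical HOCBFs and their peak effort

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$, a constraint $b(x)\ge0$, and a locally Lipschitz nominal input $u_{\rm nom}$. The functions $f,g,b$ are smooth. Fix $r\ge2$ and $\xi>0$. As in [1], assume that $L_gL_f^kb=0$ for $0\le k\le r-2$, and that $L_gL_f^{r-1}b\ne0$ where $b<\xi$.

Define the *depth* $y=1-b/\xi$. The performance-critical region is $\{y\le0\}$, and safety means $y\le1$.

**Definition 1.** A *design* consists of extended class $\mathcal K$ gains $\alpha_1,\dots,\alpha_r$ of class $C^r$ and a *truncation* $\phi\in C^r(\mathbb R)$. The truncation satisfies
$$\phi=0\text{ on }(-\infty,0],\qquad \phi'>0\text{ on }(0,\infty),\qquad \phi(1)=1,$$
and $\phi^{(r)}$ is locally Lipschitz.

In terms of the function $\chi$ of [1], $\phi(y)=1-\chi(1-y)$. Set
$$q=\phi(y),\qquad \psi_0=h=1-q,\qquad \psi_k=\dot\psi_{k-1}+\alpha_k(\psi_{k-1}).$$
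Let $c_0=1$, $c_k=\alpha_k(c_{k-1})$ and $\kappa=c_r>0$. By induction,
$$\psi_k=G_k(q,\dots,q^{(k-1)})-q^{(k)},\qquad G_k(0)=c_k,\tag{1}$$
where $G_k$ is $C^1$ and depends only on the gains.

The filter of [1] minimizes $\|u-u_{\rm nom}\|$ subject to $\psi_r\ge0$. Let $\nu(x)$ be the value of $y^{(r)}$ under $u_{\rm nom}$. The filtered value of $y^{(r)}$ is the largest number not exceeding $\nu$ for which $\psi_r\ge0$.

We study *coasting*, that is, $\nu=0$. Then $y$ obeys a locally Lipschitz equation of order $r$ that depends on the design but not on the plant. The basic instance is a chain of integrators with $u_{\rm nom}=0$.

**Definition 2.** The *approach at speed* $V>0$ is the solution of this equation with $(y,\dot y,\dots,y^{(r-1)})(0)=(0,V,0,\dots,0)$, on the largest interval $[0,T)$ on which it exists and $\dot y>0$. Its *peak effort* and *braking length* are
$$P(V)=\sup_{[0,T)}|y^{(r)}|,\qquad \ell(V)=\big(V^r/P(V)\big)^{1/(r-1)},$$
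with $\ell=0$ if $P=\infty$. The *free motion* at speed $V$ is $y=Vt$.

Along an approach, $y^{(k)}\le0$ for $2\le k\le r$. The approach coincides with the free motion as long as the latter satisfies $\psi_r\ge0$. By continuous dependence, $P$ is lower semicontinuous, and hence measurable.

We use the comparison principle of [1, Proposition 2] in the following form. Suppose that $\psi_r\ge0$, that $\mu_r=0$, and that
$$\dot\mu_{k-1}\le-\alpha_k(\mu_{k-1})+\mu_k,\qquad 1\le k\le r.\tag{2}$$
If $\mu_k\le\psi_k$ for all $k<r$ initially, then this persists. On any interval of existence, it follows from scalar comparison applied from the last component to the first.

Let $m=(m_0,\dots,m_{r-1})$ solve (2) with equality, with $m_r=0$ and $m_k(0)=c_k$ for $k<r$.

**Proposition 1.** *Along any trajectory, coasting or not, with $y(0)\le0$ and $\psi_r\ge0$, we have $\psi_k(t)\ge m_k(t)>0$ for $k<r$. Moreover,*
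$$0\le c_k-m_k(t)\le\frac{\kappa t^{r-k}}{(r-k)!},\qquad \phi(y(t))\le\frac{\kappa t^r}{r!}.\tag{3}$$

*Proof.* Comparison gives $m_k\le\psi_k$. It also gives $m_k\le c_k$, because $(c_k)$ is the constant solution corresponding to $\psi_r=\kappa$. Positivity follows by downward induction from $\dot m_{k-1}\ge-\alpha_k(m_{k-1})$. Finally,
$$D(c_{k-1}-m_{k-1})=\alpha_k(m_{k-1})-m_k\le c_k-m_k.$$
Integrate successively, starting from $c_r-m_r=\kappa$, and use $q\le1-m_0$. ∎

In particular, $y<1$ on every approach. If $P<\infty$, the approach lasts at least until $Vt-Pt^r/r!$ attains its maximum, and $y$ dominates this polynomial. The maximum equals $(\gamma_rV^r/P)^{1/(r-1)}$, where $\gamma_r=(r-1)!\,(1-1/r)^{r-1}$. Hence
$$P(V)\ge\gamma_rV^r.\tag{4}$$
This argument applies to every safe controller, and constant braking attains equality.

## III. A waterbed inequality

**Theorem 1.** *For every truncation, the following statements hold.*

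1. *If the gains are linear, then*
$$\int_0^\infty\Big(\frac V{P(V)}\Big)^{1/(r-1)}dV=\int_0^\infty\ell(V)\,\frac{dV}V\le C_r,$$
*where $C_r$ depends only on $r$.*
2. *If $r=2$, then $\int_0^\infty V\,dV/P(V)\le15$ for arbitrary gains.*
3. *For arbitrary $r\ge2$ and arbitrary gains, $\int_1^\infty\ell(V)\,dV/V$ is bounded by a constant depending only on $r$ and the gains.*

The idea is that a filter which brakes one trajectory gently over a stretch of the layer cannot brake much slower trajectories on the same stretch. Each octave of speeds therefore needs its own part of the layer. The summation over scales is modeled on Bang's proof of the Denjoy–Carleman theorem [11].

### A. Preliminaries

Fix $V_0\in[1,2]$ and an integer $j^*$. Put $V_j=2^jV_0$ and $\ell_j=\ell(V_j)$ for $j\le j^*$, with $j\ge0$ in part 3. It suffices to bound $\sum_j\ell_j$ uniformly in $V_0$ and $j^*$, and then to integrate against $dV_0/V_0$.

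In each part we choose nonincreasing depths $a_j<1$, with $a_{j^*+1}=0$, and set
$$\Delta_j=a_j-a_{j+1},\qquad d_j=V_j\sum_{i=j}^{j^*}\frac{\Delta_i}{V_i}.$$
Thus $d_j/V_j$ is the time needed to reach $a_j$ if each stretch $[a_{i+1},a_i]$ is crossed at speed $V_i$. Summing a geometric series gives
$$\sum_j\Delta_j\le1,\qquad\sum_jd_j\le2.\tag{5}$$

**Lemma 1.** *Suppose that the approach at speed $V$ has $P<\infty$ and coincides with the free motion up to time $t_1$. Let $0<\epsilon\le1/12$ and $\tau=\epsilon\ell(V)/V$. Then $T>t_1+3\tau$. On $[t_1,t_1+3\tau]$, the function $\sigma=V/\dot y$ takes values in $[1,4/3]$, and for $k\le r$,*
$$(\sigma D)^k=\sigma^kD^k+\sum_{1\le i<k}\beta_{k,i}D^i,\qquad|\beta_{k,i}|\le C\epsilon\tau^{i-k},\tag{6}$$
*where $C$ depends only on $r$.*

*Proof.* We have $P\tau^{r-1}=\epsilon^{r-1}V$. Integration from $t_1$ gives $0\le V-\dot y\le V/4$, and $|y^{(k)}|\le C\epsilon V\tau^{1-k}$ for $2\le k\le r$. Hence the approach continues through the interval, and $|\sigma^{(i)}|\le C\epsilon\tau^{-i}$ for $1\le i<r$. Leibniz's rule gives (6). ∎

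Note that $(\sigma D)^kq=V^k\phi^{(k)}(y)$. Thus (6) compares the approach with the free motion at the same depth.

The next lemma is a local form of the one-sided Landau–Kolmogorov inequality; compare [12].

**Lemma 2.** *Let $0\le\lambda_1,\dots,\lambda_k\le1/\tau$, $q_0=q$, and $q_i=(D+\lambda_i)q_{i-1}$. Suppose that on $[t,t+\tau]$ we have $q\ge0$ and $q_i\le B\tau^{-i}$ for $0\le i\le k$. Then $|q^{(i)}(t)|\le C_kB\tau^{-i}$ for $i<k$.*

*Proof.* Variation of constants gives
$$0\le q(t+\tau)=\sum_{i<k}g_i(\tau)q_i(t)+\int_0^\tau g_{k-1}(\tau-s)q_k(t+s)\,ds.$$
Here $g_i$ is the convolution of $e^{-\lambda_1s},\dots,e^{-\lambda_{i+1}s}$, so $e^{-1}s^i/i!\le g_i(s)\le s^i/i!$ on $[0,\tau]$. Each of the $k+1$ terms is at most $B$, so each is at least $-kB$. This bounds $|q_i(t)|$. Finally, $q^{(i)}$ is a combination of the $q_l$, $l\le i$, with coefficients $O(\tau^{l-i})$. ∎

### B. Linear gains

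*Proof of Theorem 1, part 1.* All constants here depend only on $r$. Let $\alpha_k(s)=\lambda_ks$. Permuting the gains does not change $\psi_r$, so assume $\lambda_1\le\dots\le\lambda_r$. For $S\subseteq\{1,\dots,r\}$, put
$$E_S=\prod_{k\in S}(1+D/\lambda_k),\qquad U_S(X)=\prod_{k\notin S}(1-e^{-\lambda_kX}).$$
The inequality $\psi_r\ge0$ reads $E_{\{1,\dots,r\}}q\le1$.

Say that a motion *has clock* $X\ge0$ at a given instant if $E_Sq\le U_S(X)$ for all $S$. This implies $E_Sh\ge0$ for all $S$, and $h\ge e^{-\lambda_1X}$. At depth zero, every motion has clock zero.

**Claim 1.** *If $\psi_r\ge0$, clock $X$ at time $t$ implies clock $X+s$ at time $t+s$. If a free motion has clock $X$ at some depth, then the free motion at half the speed has clock $X$ and $\psi_r>0$ at that depth.*

For $k\notin S$, differentiation gives $U_S+U_S'/\lambda_k\ge U_{S\cup\{k\}}$. The first assertion follows by scalar comparison and downward induction on $|S|$. Halving the speed replaces $E_Sq$ by $2^{-|S|}\sum_{S'\subseteq S}E_{S'}q$. The second assertion follows because $U_{S'}\le U_S$ and $U_\emptyset<1$.

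Let $a_j$ be the first depth at which the free motion at speed $V_j$ has $\psi_r=0$. Proposition 1 gives $a_j<1$. By Claim 1, the $a_j$ are nonincreasing, and the approach at speed $V_j$ has clock $d_j/V_j$ at time $t_1=a_j/V_j$.

Let $\epsilon\le1/12$ be a constant to be chosen. Suppose that $\epsilon\ell_j>d_j$, and put $\tau=\epsilon\ell_j/V_j$. This approach then has clock $3\tau$ throughout $[t_1,t_1+2\tau]$. Define
$$\Sigma=\sum_SE_Sh>0,\qquad\Lambda_k=\prod_{l\le k}(\lambda_l\tau).$$

**Claim 2.** *On $[t_1,t_1+\tau]$, we have $\tau^i|h^{(i)}|\le C\Lambda_k\Sigma$ whenever $1\le i<k\le r$.*

Let $k_0$ be the number of gains with $\lambda_l\tau\le1$. The sequence $\Lambda_k$ is smallest at $k_0$ and increases afterwards. If $i\ge k_0$, then
$$\tau^i|h^{(i)}|=\Lambda_i\Big|\prod_{l\le i}(E_{\{l\}}-1)h\Big|\le\Lambda_i\Sigma\le\Lambda_k\Sigma.$$
If $i<k_0$, the clock bound gives, for $0\le l\le k_0$,
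$$(D+\lambda_1)\cdots(D+\lambda_l)q=\tau^{-l}\Lambda_lE_{\{1,\dots,l\}}q\le3^r\Lambda_{k_0}\tau^{-l}.$$
Lemma 2 yields $\tau^i|h^{(i)}|\le C\Lambda_{k_0}\le C\Lambda_k$. In this case $\Sigma\ge h\ge e^{-3}$, which proves the claim.

Now take $t\in[t_1,t_1+\tau]$. At depth $y(t)$, the free motion at speed $V_{j-1}$ has
$$\psi_r/\kappa=\sum_{k=0}^re_k(\sigma D/2)^kh,$$
where $e_k\le2^r\tau^k/\Lambda_k$ is the $k$th elementary symmetric function of the numbers $1/\lambda_l$. Substitute (6). Since $\sigma/2\in[1/2,2/3]$, the leading terms sum to
$$\sum_ke_k(\sigma/2)^kh^{(k)}=\sum_S(\sigma/2)^{|S|}(1-\sigma/2)^{r-|S|}E_Sh\ge3^{-r}\Sigma.$$
By Claim 2, the other terms have total modulus at most $C\epsilon\Sigma$. Fix $\epsilon$ with $C\epsilon<3^{-r}$. The slower free motion then has $\psi_r>0$ up to depth $y(t_1+\tau)\ge a_j+\frac34\epsilon\ell_j$. Hence $\Delta_{j-1}\ge\frac34\epsilon\ell_j$.

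It follows that $\epsilon\ell_j\le d_j+\frac43\Delta_{j-1}$ for every $j$. By (5), $\sum_j\ell_j\le4/\epsilon$. ∎

### C. Nonlinear gains of order two

*Proof of Theorem 1, part 2.* Since $y<1$, the approach at speed $V_j$ slows to $V_j/2$ at some depth $y_j<1$. For $y\in[0,y_j]$, let $v_j(y)$ be its speed. Along it, $\psi_1$ equals
$$\zeta_j=A-\phi'v_j\in(0,c_1],\qquad A(y)=\alpha_1(1-\phi(y)),$$
where $A'\le0$. The closed loop reads
$$-\phi'\ddot y=\max\{0,\ \phi''v_j^2-A'v_j-\alpha_2(\zeta_j)\}.\tag{7}$$
Let $S_j\subseteq(0,y_j)$ be the set of depths at which $\ddot y<0$. Integrating $-\ddot y$ with respect to depth gives $\frac38V_j^2\le P(V_j)|S_j|$. Thus
$$\ell_j\le\tfrac83|S_j|.\tag{8}$$

Put $a_j=\max_{j\le i\le j^*}y_i$ and $\Theta(\zeta)=\int_\zeta^{c_1}ds/\alpha_2(s)$. We claim that
$$\Theta(\zeta_j)\le2d_j/V_j\quad\text{on }[0,y_j].\tag{9}$$
The barrier inequality gives $\frac d{dy}\Theta(\zeta_j)\le2/V_j$, which proves (9) for $j=j^*$. For smaller $j$, choose $i>j$ with $y_i=a_{j+1}$. At common depths $v_i\ge v_j$, so by downward induction
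$$\Theta(\zeta_j)\le\Theta(\zeta_i)\le2d_{j+1}/V_{j+1}.$$
The rest of $[0,y_j]$ has length at most $\Delta_j$, and (9) follows.

Fix $i$. For $j\le i-2$ we have $v_j\le v_i/2$ at common depths. There are two cases.

*Case 1: $\phi''\ge0$ at a point of $S_j\cap[0,y_i]$, for some $j\le i-2$.* At this point, (7) gives
$$\phi'P(V_i)\ge2(\phi''v_j^2-A'v_j)-\alpha_2(\zeta_i)\ge\alpha_2(\zeta_j).$$
Therefore
$$\frac{2d_i}{V_i}\ge\Theta(\zeta_i)\ge\frac{\zeta_j-\zeta_i}{\alpha_2(\zeta_j)}\ge\frac{V_i}{4P(V_i)},$$
so $\ell_i\le8d_i$.

*Case 2: there is no such point.* Then (7) gives $-A'V_j\ge\alpha_2(\zeta_j)$ on $S_j\cap[0,y_i]$, for every $j\le i-2$. Let $\underline\zeta=\min_{[0,y_i]}\zeta_i$ and $\Pi=(A+\underline\zeta)/2$. We have $\underline\zeta\le\Pi\le c_1$ on $[0,y_i]$, and $\Pi\le(A+\zeta_i)/2\le\zeta_j$ at common depths.

Thus $\Theta(\Pi)$ is nondecreasing, with values in $[0,2d_i/V_i]$. Its derivative $-A'/(2\alpha_2(\Pi))$ is at least $1/(2V_j)$ on $S_j\cap[0,y_i]$. Consequently,
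$$\sum_{j\le i-2}|S_j\cap[0,y_i]|\le\sum_{j\le i-2}4\cdot2^{j-i}d_i=2d_i.$$

Set $S_i'=S_i\setminus\bigcup_{j\le i-2}S_j$. Using (8) in Case 2, we obtain $\ell_i\le8d_i+\frac83|S_i'|$ in both cases. Each depth belongs to at most two of the sets $S_i'$. Hence $\sum_i\ell_i\le16+16/3$, and the integral is at most $(64/3)\ln2<15$. ∎

### D. Nonlinear gains of any order

Constants in this subsection depend on $r$ and the gains only. We first show that, on short time intervals, the gains matter only through $\kappa$.

**Lemma 3.** *There is $\epsilon_0\in(0,1)$ with the following property. Along any approach, if $\tau>0$, $t+\tau<T$ and $(t+\tau)^r\le\epsilon_0\tau^{r-1}$, then $q^{(r)}(t)\le2\kappa$.*

*Proof.* The hypothesis implies $t+\tau\le\epsilon_0$. Let $L$ be a Lipschitz constant of the gains on $[0,1+\max_kc_k]$. Fix $k<r$ and put $\theta=\min\{1,\psi_k(t)-m_k(t)\}$. For $0\le s\le\tau$, define
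$$\mu_i(t+s)=m_i(t+s)+\theta e^{-Ls}\frac{s^{k-i}}{(k-i)!}\quad(i\le k),\qquad\mu_i=m_i\quad(i>k).$$
These functions satisfy (2), and $\mu_i(t)\le\psi_i(t)$. Hence
$$1\ge h(t+\tau)\ge m_0(t+\tau)+\theta e^{-L}\tau^k/k!.$$
By (3), $\theta\le C\epsilon_0$. For small $\epsilon_0$, a second use of (3) gives $|\psi_k(t)-c_k|\le C\epsilon_0$ for all $k<r$.

By its triangular form, (1) defines a homeomorphism between $(q,\dots,q^{(r-1)})$ and $(\psi_0,\dots,\psi_{r-1})$. The former vector is therefore close to zero, and $q^{(r)}\le G_r\le2\kappa$. ∎

*Proof of Theorem 1, part 3.* Define
$$N(y)=\max\{|\phi(y)|,\dots,|\phi^{(r-1)}(y)|,\ \phi^{(r)}(y)\},$$
with no absolute value on the last entry. By (1), there is $\eta\in(0,1)$ such that every free motion with $V\ge1$ satisfies
$$V^rN(y)\le\eta\ \Longrightarrow\ \psi_r>0.\tag{10}$$
Let $a_j<1$ be the largest depth such that $V_j^rN\le\eta$ on $[0,a_j]$. The approach at speed $V_j$ is free up to time $t_1=a_j/V_j$.

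The inequalities $q^{(k)}\le X^{r-k}/(r-k)!$, $k<r$, survive halving the speed of a free motion. They also survive evolution for a time $s$ with $q^{(r)}\le1$, provided that $X$ is replaced by $X+s$. By downward induction on $j$, they hold at $t_1$ with $X=d_j/V_j$.

Let $\epsilon=1/12$, suppose that $\epsilon\ell_j>\max\{d_j,V_j^{-1/r}\}$, and put $\tau=\epsilon\ell_j/V_j$. Lemma 1 and $y<1$ give $t_1+3\tau\le2/V_j$. Hence
$$(t_1+3\tau)^r/\tau^{r-1}\le2^rV_j^{-1/r}.$$
For $j$ larger than a constant, Lemma 3 therefore gives $q^{(r)}\le2\kappa$ on $[t_1,t_1+2\tau]$. Integration gives $q^{(k)}\le C\tau^{r-k}$ there. By Lemma 2 with all $\lambda_i=0$, we have $|q^{(k)}|\le C\tau^{r-k}$ on $[t_1,t_1+\tau]$ for $k<r$.

Formula (6) and $V_j\tau\le1$ now show that $N\le CV_j^{-r}$ up to depth $a_j+\frac34\epsilon\ell_j$. This depth is at most $a_{j-J}$, for a suitable constant integer $J$. Enlarging $J$ if necessary, we obtain for all $j\ge J$
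$$\epsilon\ell_j\le d_j+V_j^{-1/r}+\tfrac43(a_{j-J}-a_j).$$
The right side has bounded sum, by (5) and telescoping. The terms with $j<J$ are bounded by (4). ∎

## IV. Sharpness and the role of nonlinear gains

### A. Truncations of optimal order

**Lemma 4.** *Let $V\ge1$, $0<\rho\le1$ and $B\ge1$. Suppose that, whenever $y^{(r)}<0$ on the approach at speed $V$,*
$$|\phi^{(k)}(y)|\le B\rho^{1-k}\phi'(y)\quad(1\le k\le r),\qquad q^{(r)}\ge-B\sum_{k=1}^{r-1}|q^{(k)}|.\tag{11}$$
*Then $P(V)\le CV^r\rho^{1-r}$, where $C$ depends only on $r$ and $B$.*

*Proof.* Let $Z$ be the maximum of $V/\rho$ and the numbers $(|y^{(k)}|/\rho)^{1/k}$, $2\le k<r$. It is continuous and nondecreasing, and starts at $V/\rho\ge1$. Faà di Bruno's formula gives
$$|q^{(k)}|\le C\phi'\rho Z^k\quad(1\le k<r),\qquad|q^{(r)}-\phi'y^{(r)}|\le C\phi'\rho Z^r$$
whenever $y^{(r)}<0$. Hence $|y^{(r)}|\le C\rho Z^r$ throughout the approach.

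Suppose that $Z(t)=Z_0>V/\rho$ and $Z(t')=2Z_0$. Some $|y^{(k)}|$ has grown by at least $\rho Z_0^k$, at a rate of at most $C\rho Z_0^{k+1}$. So $t'-t\ge c/Z_0$. Also, $y^{(l)}(t)=-\rho Z_0^l$ for some $l\ge2$. All derivatives of orders $2,\dots,r$ are nonpositive, so
$$0<\dot y(t')\le V-\rho Z_0^l\frac{(t'-t)^{l-1}}{(l-1)!}\le V-c\rho Z_0.$$
It follows that $Z\le CV/\rho$ throughout. ∎

**Theorem 2.** *Let $\alpha_k(s)=s$ for all $k$.*

1. *Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\int_1^\infty dV/(V\omega(V))<\infty$. Some $C^\infty$ truncation gives $P(V)=O(V^r\omega(V)^{r-1})$ as $V\to\infty$.*
2. *For $R\ge2$, a truncation $\phi=y_+^p$ with $p\asymp\ln R$ gives $P(V)\le C_r(\ln R)^{r-1}V^r$ on $[1,R]$.*
3. *For a fixed integer $p>r$, the truncation $\phi=y_+^p$ gives $P(V)\asymp V^{r(p-1)/(p-r)}$ as $V\to\infty$.*

*Proof.* When $y^{(r)}<0$, we have $\psi_r=0$, that is,
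$$q^{(r)}=h-\sum_{k=1}^{r-1}\binom rkq^{(k)}.$$
The second condition in (11) therefore holds. By (10), it suffices to find a depth $a$ such that $V^rN\le\eta$ on $[0,a]$ and the first condition in (11) holds on $[a,1]$.

1) The function $w(s)=1/\omega(e^{s/(2r)})$ is nonincreasing and integrable on $[0,\infty)$. Put
$$W(s)=c_w\int_0^\infty\frac{w(x)\,dx}{1+(s-x)^2},$$
with $c_w$ chosen so that $\int_0^\infty W=1$. For $s\ge0$ we have $|W^{(k)}|\le C_kW$ and $W\ge c\max\{w,(1+s^2)^{-1}\}$.

Define $\phi$ on $(0,1]$ by $\phi\big(\int_s^\infty W\big)=e^{-s}$. Since $d/dy=-W^{-1}d/ds$, we get
$$\phi'=e^{-s}/W,\qquad|\phi^{(k)}|\le C_ke^{-s}W^{-k}.$$
All derivatives tend to zero as $y\downarrow0$, so $\phi$ extends to a smooth truncation. Moreover, $N\le Ce^{-2s/3}$. For large $V$, let $a$ be the depth corresponding to $s=2r\ln V$, and take $\rho=1/\omega(V)$.

2) On $[0,1/2]$ we have $N\le p^r2^{r-p}$. This is at most $\eta R^{-r}$ if $p=\lceil C\ln R\rceil$ and $C=C(r)$ is large. Take $a=1/2$ and $\rho=1/(2p)$.

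3) Here $N\le Cy^{p-r}$ on $[0,1]$. Taking $a=\rho=cV^{-r/(p-r)}$ gives the upper bound. For the lower bound, Lemma 1 with $t_1=0$ and $\epsilon=1/12$ gives $y(\tau)\ge\ell/16$. By (3), $(\ell/16)^p\le(\ell/V)^r$, so $\ell\le CV^{-r/(p-r)}$. ∎

**Corollary 1.**

1. *Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing. A design with $P(V)=O(V^r\omega(V)^{r-1})$ as $V\to\infty$ exists if and only if $\int_1^\infty dV/(V\omega(V))<\infty$.*
2. *For $R\ge2$, the infimum of $\sup_{1\le V\le R}P(V)/V^r$ over designs with linear gains is $\asymp(\ln R)^{r-1}$, with constants depending only on $r$. If $r=2$, the same holds over all designs.*

*Proof.* A bound $P\le CV^r\omega^{r-1}$ means $\ell\ge c/\omega$. A bound $P\le\Gamma V^r$ on $[1,R]$ contributes at least $\Gamma^{-1/(r-1)}\ln R$ to the integral in Theorem 1. Thus Theorem 1 gives the necessity and the lower bound, and Theorem 2 gives the converses. ∎

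**Remark 1.** For $r=2$, the effort $V^2(\ln V)^{1+\varepsilon}$ is attainable for every $\varepsilon>0$, while $V^2\ln V$ is not. The integral $\int V\,dV/P$ resembles Nagumo's growth condition [13]. That condition bounds acceleration by a function of the *current* speed, whereas $P$ depends on the *entry* speed. Section V shows that Theorem 1 does not hold for general locally Lipschitz safe feedback.

### B. Nonlinear gains on a bounded speed range

The dependence on the gains in Theorem 1, part 3, cannot be removed when $r\ge4$. At these orders, the nonlinear gains admitted in [1] can outperform all linear gains by an unbounded factor.

**Proposition 2.** *Let $r\ge4$. There are a truncation and a constant $C$ such that, for every $R\ge1$, some smooth gains give $P(V)\le CV^r$ on $[1,R]$.*

*Proof.* We construct gains that act as a ratchet: once $q^{(r-2)}$ is sufficiently negative, it can hardly increase.

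*The truncation.* On $(0,1/2]$, let $\phi^{(r-2)}(y)=\theta e^{-1/y}(a-y)$, with all lower derivatives vanishing at zero. Choose $a<1/2$ so close to $1/2$ that $\phi^{(r-3)}>0$ on $(0,1/2]$. Since $r\ge4$, this gives $\phi'>0$. Note that $\phi^{(r-1)}<0$ on $[a,1/2]$. Put $\mu=-\phi^{(r-2)}(1/2)>0$ and
$$\pi(s)=\sum_{k\le r-3}\phi^{(k)}(1/2)\frac{s^k}{k!}-\frac\mu2\frac{s^{r-2}}{(r-2)!}.$$
Choose $\theta>0$ so that $\pi\le1/2$ on $[0,\infty)$, and extend $\phi$ to a smooth truncation. Fix $s_*>0$ with $\pi'(s_*)<0$.

*The gains.* We first allow smooth nondecreasing gains that vanish at zero. On $[1/4,\infty)$, let
$$\alpha_k\equiv\kappa\quad(k\ne r-1),\qquad\alpha_{r-1}(s)=\kappa+K\beta(s-\kappa).$$
Here $\beta$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and has slope one on $[\mu/4,\infty)$. Write $w=q^{(r-2)}$. As long as $q<3/4$ and $q^{(k)}<\kappa-1$ for $1\le k<r$, we have
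$$\psi_r=\kappa-\ddot w-K\beta'(-w)\dot w.\tag{12}$$
Let $B_0>0$ bound from above the derivatives of order at most $r$ of $\phi$ on $[0,1/2]$ and of $\pi$ on $[0,\infty)$. Take $\kappa>2+B_0R^r$ and $K\ge\kappa\max\{1,2s_*/\mu\}$.

*The approaches.* Let $V\in[1,R]$. Up to depth $1/2$, the free motion has $\ddot w<\kappa$, and it has $\dot w<0$ wherever $w<0$. By (12), the approach is free up to that depth.

Let $s\le s_*/V$ be the time elapsed since then. As long as (12) applies and $w<-\mu/4$, we have $\ddot w\le\kappa-K\dot w$. Hence
$$\dot w\le\kappa/K,\qquad w\le-\tfrac\mu2V^{r-2},\qquad q^{(k)}\le V^k\pi^{(k)}(Vs)\quad(k\le r-2).$$
These bounds keep the assumed conditions strictly satisfied, so they persist. Since $\pi'(s_*)<0$, the approach ends before $s=s_*/V$.

Whenever $y^{(r)}<0$, we have $y\in[1/2,1]$ and $q^{(r)}=\kappa-K\dot w\ge0$. The proof of Lemma 4 does not use strict monotonicity of the gains. With $\rho=1$, it gives $P(V)\le CV^r$, where $C$ depends only on $r$ and $\phi$.

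*Strict monotonicity.* Each approach therefore ends at a finite time with $\dot y=0$ and $\ddot y<0$. Add $\varepsilon s$ to every gain. By continuous dependence and compactness of $[1,R]$, the resulting design satisfies $P(V)\le(C+1)V^r$ for small $\varepsilon>0$. ∎

## V. A performance-critical filter with nearly minimal effort

We use the constant-braking prediction of [5], [6]. Instead of fixing the braking level, we define it implicitly from the state, in the spirit of Korobov's controllability function [14]. A second condition, on the predicted speed, makes the level finite and locally Lipschitz at every state.

Fix $0<\delta<1/4$ and $M_0,K>0$. For $z=(z_0,\dots,z_{r-1})=(y,\dots,y^{(r-1)})$ and $M>0$, put
$$p_{z,M}(s)=\sum_{k<r}z_k\frac{s^k}{k!}-M\frac{s^r}{r!},$$
$$H(z,M)=\min\Big\{\max_{s\ge0}p_{z,M}(s)-1+\delta+\frac{\delta M_0}M,\ \ \max_{s\ge0}p'_{z,M}(s)-\ln\frac MK\Big\},$$
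$$\Phi(z)=\min\{M\ge M_0:H(z,M)\le0\}.$$
Let $\vartheta:\mathbb R\to[0,1]$ be Lipschitz, equal to zero for $y\le\delta/2$ and to one for $y\ge\delta$. Define
$$u=u_{\rm nom}+\xi\,\vartheta(y)\,\big(\nu+\Phi(z)\big)_+\frac{(L_gL_f^{r-1}b)^\top}{\|L_gL_f^{r-1}b\|^2},\tag{13}$$
where the correction is zero for $y\le\delta/2$. Then $y^{(r)}=\nu-\vartheta(y)(\nu+\Phi)_+$.

**Theorem 3.** *Let $K$ be sufficiently large in terms of $r$ and $\delta$.*

1. *The controller (13) is locally Lipschitz and equals $u_{\rm nom}$ on $\{b\ge\xi\}$.*
2. *For every locally Lipschitz $u_{\rm nom}$, each solution with $b(x(0))\ge\delta\xi$ satisfies $b\ge0$ throughout its interval of existence.*
3. *For a coasting entry at speed $V$, at all times,*
$$|y^{(r)}|\le\max\{M_0,\ (1-3\delta)^{1-r}\gamma_rV^r\}.$$

*Proof.* 1) Both maxima in $H$ are finite convex functions of $(z,M)$ for $M>0$, so $H$ is locally Lipschitz. It decreases in $M$ at a rate locally bounded away from zero, and it tends to $-\infty$ locally uniformly in $z$. Hence $\Phi$ is finite and locally Lipschitz. The denominator in (13) is nonzero where $y>0$, which proves the assertion. Note also that $\Phi$ is nondecreasing in each $z_k$.

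2) Consider a time interval on which $y>1-\delta$. The first entry of the minimum in $H$ is positive there, so $\dot y\le\ln(\Phi/K)$. Thus $v=\dot y$ satisfies $v^{(r-1)}\le-Ke^v$.

By Rolle's theorem, $v$ takes each value at most $r-1$ times. For each integer $i\ge0$, the set $\{i<v<i+1\}$ therefore has at most $2r-1$ components. On a closed subinterval of length $l$ of such a component, the equally spaced difference of order $r-1$ gives
$$Ke^i\big(l/(r-1)\big)^{r-1}\le2^{r-1}.$$
The total increase of $y$ is consequently at most
$$\sum_{i\ge0}2(i+1)(2r-1)(r-1)(Ke^i)^{-1/(r-1)}=C_rK^{-1/(r-1)}.$$
This is at most $\delta$ for large $K$.

3) We first show that $\Phi(z(t))$ is nonincreasing while $y\ge\delta$. Put $M=\Phi(z(t))$, and let $\tilde z(s)$ consist of $p_{z(t),M}$ and its first $r-1$ derivatives at $s$. Shifting the polynomial forward cannot increase either maximum in $H$, so $\Phi(\tilde z(s))\le M$. Since $y^{(r)}(t)=-M$, we have $z(t+s)=\tilde z(s)+o(s)$. The upper right derivative of $\Phi(z(t))$ is therefore nonpositive.

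Next, $y^{(r)}=-\vartheta\Phi\le0$ at all times. So $z\preceq z^*=(\delta,V,0,\dots,0)$ whenever $y\le\delta$. If $M$ is the asserted bound, then $\max_sp_{z^*,M}(s)\le1-2\delta$, and hence $\Phi(z^*)\le M$. Together, these two facts give $\Phi(z(t))\le M$ at all times. ∎

By (4), this effort is within a factor $(1-3\delta)^{1-r}$ of the minimum whenever $\gamma_rV^r\ge M_0$. Both $\delta$ and $M_0$ can be chosen arbitrarily small. The filter does, however, always brake at depths $y\ge\delta$, so it gives the nominal input less freedom inside the layer.

## VI. An application to two existing examples

The attitude controller of [1, Section V] has $r=2$, unit gains and $\phi=y_+^3$. Proposition 1 gives $y(t)\le(t^2/2)^{1/3}$ at time $t$ after entry, whatever the entry speed and the nominal torque. For fast trajectories, the edge of the performance-critical region thus acts almost as a rigid wall.

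Suppose that a trajectory enters with $\dot y=V$ and satisfies $|\ddot y|\le P$ up to time $V/P$. At that time $y\ge V^2/(2P)$, so
$$P\ge V^4/4.$$
This holds for every input satisfying the barrier inequality, whereas safety alone requires only $V^2/2$. By Theorem 2, the exponent four is exact for coasting entries.

The double integrator in a disc of radius $d$ [1, Example 1] realizes our setting exactly. Take $0<\xi<d^2$, $u_{\rm nom}=0$ and radial motion, and measure depth by normalized radial distance across the layer. This only changes the truncation, and $P$ is proportional to the peak of $\|u\|$ during braking. If a design stays within a factor $\Gamma$ of the minimal peak on a speed interval $[V_1,RV_1]$, then Theorem 1 gives $\Gamma\ge\frac2{15}\ln R$, whatever its truncation and gains.

## VII. Conclusion

For coasting entries, we determined which growth rates of braking effort the truncated minimum-norm HOCBF filter can attain. No design stays within a constant factor of the minimal effort at all high speeds. On a bounded speed range, the optimal loss is of order $(\ln R)^{r-1}$ for linear gains. Nonlinear gains do not improve this order when $r=2$, but they reduce it to a constant when $r\ge4$.

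The bounded-range problem for nonlinear gains with $r=3$ remains open, as do the best constants in Theorem 1. Our upper bounds for HOCBF filters cover the braking phase only, and make no claim about the return to the performance-critical region.
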